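# Distributed Source Simulation Up to the Hypercontractivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties observe the two halves of a finite i.i.d. source. Without communicating, they must produce i.i.d. samples of a finite target distribution, one per source sample, with vanishing KL divergence. Berg, Shayevitz, Kim and Wang gave a single-letter sufficient condition in which the noisy part of the source is processed one symbol at a time. We give a more general single-letter sufficient condition, in which the noisy part enters through its hypercontractivity ribbon, and a necessary condition of the same form. For a fixed source and fixed output alphabets, the two conditions differ only in the strictness of one inequality and in a factor that is polylogarithmic in the smallest marginal probability of the conditional laws involved. For dependent sources with no common part and binary targets describing rare events, we find the simulable exponents exactly, up to endpoints: the forward and reverse hypercontractive inequalities are the only obstructions. For the doubly symmetric binary source, we also show that the $o(1/n)$ hypothesis in the rigidity theorem of Berg et al. cannot be relaxed.

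## 1 Introduction and Main Results

Alice holds $U^n$ and Bob holds $V^n$, where the pairs $(U_i,V_i)$ are i.i.d. with law $P$. They may use private randomness, but may not communicate. A target $Q$ on $\mathcal X\times\mathcal Y$ is *simulable from $P$ at rate $R$* if they can produce $X^m$ and $Y^m$, with $m=\lceil Rn\rceil$, such that
$$D(P_{X^mY^m}\,\|\,Q^{\otimes m})\to0\qquad(n\to\infty).$$
When no rate is mentioned, $R=1$. All alphabets are finite and logarithms are natural. We call $Q$ a *$d$-sample output* of $P$ if it is the law of $(X,Y)$ in a Markov chain $X-U^d-V^d-Y$.

Let $K$ be the Gács–Körner common part of $(U,V)$, and let $P_k$ be the law of $(U,V)$ given $K=k$. Given an auxiliary variable $W$, write $Q_{k,w}$ for the law of $(X,Y)$ given $(K,W)=(k,w)$. Only pairs $(k,w)$ of positive probability are considered. The achievability theorem of Berg, Shayevitz, Kim and Wang can be stated as follows.

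**Theorem 1** ([1, Theorem 2]). *Let $(K,W,X,Y)$ be jointly distributed, with $K\sim P_K$ and $(X,Y)\sim Q$. Suppose that*
$$I(X,Y;K,W)<H(K)\quad\text{or}\quad W\text{ is constant},\tag{1}$$
*and that every $Q_{k,w}$ is a one-sample output of $P_k$. Then $Q$ is simulable from $P$.*

The statement in [1] has a weak inequality. The proof there treats the strict one, and we do not address the boundary case.

Theorem 1 applies a code to the common part and scalar channels to everything else. We show that the rest of the source can do much more, and we measure how much. Call
$$\bar P=\bigotimes_kP_k$$
the *noisy part* of $P$. It equals $P$ when $H(K)=0$. It is a dependent source exactly when $I(U;V|K)>0$; in the remaining case the problem is Wyner's [2].

The forward and reverse *hypercontractivity ribbons* of a source $P$ are
$$\mathcal R^+(P)=\{(s,t)\in[0,1]^2:\ \mathbb E[F(U)^sG(V)^t]\le(\mathbb EF)^s(\mathbb EG)^t\ \text{ for all }F,G>0\},$$
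$$\mathcal R^-(P)=\{(s,t)\in[1,\infty)^2:\ \mathbb E[F(U)^sG(V)^t]\ge(\mathbb EF)^s(\mathbb EG)^t\ \text{ for all }F,G>0\}.$$
Put $\Gamma_P(\alpha,\beta)=\min_{(s,t)\in\mathcal R^+(P)}\alpha^s\beta^t$, with $0^0=1$. Let $\mathcal H_\theta(P)$ be the set of laws $Q$ such that, for all $x,y$,
$$-\theta\,Q_X(x)Q_Y(y)\ \le\ Q(x,y)-Q_X(x)Q_Y(y)\ \le\ \theta\,\Gamma_P\big(Q_X(x),Q_Y(y)\big).\tag{2}$$
Finally, let $N=|\mathcal X||\mathcal Y|$ and
$$L(Q)=2+\max_{x,y}\log\frac1{Q_X(x)Q_Y(y)},$$
where the maximum is over letters of positive probability. Our main result is the following.

**Theorem 2.** *Suppose that $I(U;V|K)>0$. There is a constant $C$, depending only on $\bar P$, for which the following hold.*

**(a) Achievability.** *Let $(K,W,X,Y)$ be jointly distributed with $K\sim P_K$ and $(X,Y)\sim Q$, and assume (1). Let $\mathcal W_0$ be a set of values of $W$, and put $\lambda=\min_k\Pr(K=k,\,W\in\mathcal W_0)$. Suppose that*

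- *for $w\notin\mathcal W_0$, the law $Q_{k,w}$ is a one-sample output of $P_k$;*
- *for $w\in\mathcal W_0$, the law $Q_{k,w}$ lies in $\mathcal H_\theta(\bar P)$ with $\theta=\lambda^4N^{-8}L(Q_{k,w})^{-C}$.*

*Then $Q$ is simulable from $P$.*

**(b) Converse.** *If $Q$ is simulable from $P$, there is a variable $W$ with at most $N+1$ values such that $I(X,Y;W)\le H(K)$ and every conditional law $Q_w$ satisfies*
$$Q_w(x,y)\le\Gamma_{\bar P}\big(Q_{w,X}(x),Q_{w,Y}(y)\big)\quad\text{for all }x,y.\tag{3}$$
*In particular, $Q_w\in\mathcal H_1(\bar P)$.*

Theorem 1 is the case $\mathcal W_0=\emptyset$. At the other extreme, let $\mathcal W_0$ contain every value and let $K$ be independent of $(W,X,Y)$. Then (a) is the condition of (b), with a strict inequality and with $\mathcal H_1$ replaced by $\mathcal H_\theta$. For a fixed source and fixed alphabets, $1/\theta$ is polylogarithmic in the smallest marginal probability of $Q_w$.

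The statement is simplest when $H(K)=0$. Define the *dilution*
$$Q^{(\theta)}=(1-\theta)\,Q_X\otimes Q_Y+\theta\,Q.$$
Every simulable law lies in $\mathcal H_1(P)$. Conversely, if $Q\in\mathcal H_1(P)$, then $Q^{(\theta)}$ is simulable for $\theta=N^{-8}L(Q)^{-C}$.

The main step of the proof lets every output read many source samples without reducing the rate. It does not depend on the output alphabets.

**Theorem 3.** *For every dependent source $P$ there is $c_0>0$ with the following property. If $Q$ is a $d$-sample output of $P$, $R\ge1$, and $0\le\theta\le c_0d^{-6}R^{-4}$, then $Q^{(\theta)}$ is simulable from $P$ at rate $R$.*

A polynomial loss in $d$ is unavoidable. The dilution of $P^{\otimes d}$ has mutual information at least $\theta d\,I(U;V)-\log2$, so simulating it at rate one requires $\theta=O(1/d)$.

For rare events we obtain an exact answer on the exponential scale. It includes strong negative dependence, which dilution cannot produce. For a binary target write $\alpha=Q_X(1)$, $\beta=Q_Y(1)$ and $\gamma=Q(1,1)$. Set
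$$c_{\min}(a,b)=\max_{(s,t)\in\mathcal R^+(P)}(sa+tb),\qquad c_{\max}(a,b)=\inf_{(s,t)\in\mathcal R^-(P)}(sa+tb),$$
with $\inf\emptyset=\infty$.

**Theorem 4.** *Let $P$ be dependent, with $H(K)=0$. Fix $a,b,c\in(0,\infty)$ and $R\ge1$. Let $Q_T$ be binary targets with*
$$\alpha=e^{-aT+o(T)},\qquad\beta=e^{-bT+o(T)},\qquad\gamma=e^{-cT+o(T)}\qquad(T\to\infty).$$
*If $c_{\min}(a,b)<c<c_{\max}(a,b)$, then $Q_T$ is simulable at rate $R$ for all large $T$. If $c<c_{\min}(a,b)$ or $c>c_{\max}(a,b)$, then for all large $T$ it is not simulable at any positive rate.*

For example, let $P$ be the doubly symmetric binary source $\mathsf{DSBS}(p)$ with $0<p<1/2$, and let $\alpha=\beta\to0$. Then $\gamma=\alpha^c$ is eventually simulable if
$$\frac1{1-p}<c<\frac1p,$$
and is not if $c$ lies outside the closed interval. Theorem 1 reaches only $c=2$, because scalar channels keep $\gamma/(\alpha\beta)$ in $[2p,2(1-p)]$. In particular, the conjecture in [1] that only scalar channels matter when $H(K)=0$ fails even for binary sources and targets.

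Theorem 2 also gives a sharp exponent in the presence of a common part.

**Theorem 5.** *Fix $0<p<1/2$. Let the source consist of a common variable $K$ and an independent $\mathsf{DSBS}(p)$. Let $h^*(q)$ be the infimum of $H(K)$ over all $K$ for which $\mathsf{DSBS}(q)$ is simulable. As $q\to0$,*
$$h^*(q)=(1-q)\log2-q^{\frac1{1-p}+o(1)}.$$
*The condition of Theorem 1 requires $H(K)\ge(1-q)\log2-q^{2-o(1)}$.*

Our last result concerns the rigidity theorem [1, Theorem 3]. Consider a scheme that maps $\mathsf{DSBS}(p)^{\otimes n}$ to within divergence $\epsilon$ of $\mathsf{DSBS}(p+\delta)^{\otimes n}$. For a coordinate permutation $\pi$ and scalar channels $q_i$, let
$$D_1=d_{\mathsf{TV}}\Big(P_{\pi(X^n)|U^n}(\cdot\mid U^n),\ \prod_iq_i(\cdot\mid U_i)\Big).$$
That theorem says that $D_1$ can be made to vanish in probability when $\epsilon,\delta=o(1/n)$, and that this may fail when $\epsilon$ or $\delta$ is $\omega(1/\sqrt n)$. We close the gap.

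**Theorem 6.** *Fix $0<p<1/2$ and $c_1>0$. There is $c_2>0$ such that the following holds for all large $n$. If $\epsilon\ge0$, $0\le\delta\le1/2-p$ and $\max\{\epsilon,\delta\}\ge c_1/n$, then some scheme with divergence at most $\epsilon$ has $\mathbb ED_1\ge c_2$ for every $\pi$ and all $q_i$.*

### Related work

The roles of the common part and of the auxiliary variable go back to Gács and Körner [3] and Wyner [2]. Witsenhausen [4] obtained impossibility results from maximal correlation. Kamath and Anantharam [5] obtained stronger ones from forward and reverse hypercontractivity. The converse in Theorem 4 is an instance of their argument, and Theorem 2(b) combines it with Wyner's converse. Yu, Li and Chen [6] studied a related quantity in which the conditional laws are constrained by maximal correlation.

Much of the later work concerns producing a *single* pair from arbitrarily many samples. Approximate versions of that problem are decidable [7, 8], and Wang [9] recently proved polynomial sample bounds. For a single pair of rare events, the optimal exponents are given by small-set expansion theorems and attained by type classes [10–12]. Lemmas 5 and 6 below adapt that known method. Repeating such a construction independently gives a rate that tends to zero as the events become rarer. What is new here is that the same exponents can be attained with jointly i.i.d. outputs at any fixed rate.

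Our scheme borrows several familiar tools: designs with small intersections [13], correlation immunity [14], matching sparse sets into tables as in cuckoo hashing [15], and intersecting quorums for shared memory [16, 17].

### Organization

Section 2 collects standard facts. Section 3 presents the scheme and proves Theorems 3 and 2. Section 4 proves Theorem 4, and Section 5 proves Theorems 5 and 6. Section 6 lists what remains open. Three technical lemmas are proved in the Appendix.

## 2 Preliminaries

We say that $Q$ is *strongly simulable* at rate $R$ if the output law can be made pointwise at most $(1+o(1))Q^{\otimes m}$. This implies simulability. It is preserved by discarding outputs and by applying local channels symbol by symbol. One such operation is dilution, in which Alice replaces her symbol by a fresh one from $Q_X$ with probability $1-\theta$.

For a dependent source, fix letters $u^*,v^*$ with
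$$\kappa=P(u^*,v^*)-P_U(u^*)P_V(v^*)>0.$$
Since $(1,0)$ and $(0,1)$ belong to $\mathcal R^+$, we have $\alpha\beta\le\Gamma_P(\alpha,\beta)\le\min\{\alpha,\beta\}$.

**Lemma 1** (see [5]). *The sources $P$ and $P^{\otimes d}$ have the same ribbons. If $f(U^d)$ and $g(V^d)$ take values in $[0,1]$, then $\mathbb E[fg]\le(\mathbb Ef)^s(\mathbb Eg)^t$ for $(s,t)\in\mathcal R^+$, and the opposite inequality holds for $(s,t)\in\mathcal R^-$.*

*Proof.* Apply the defining inequality one coordinate at a time, and extend it to nonnegative functions by continuity. Then use $fg\le f^sg^t$ for $s,t\le1$, and $fg\ge f^sg^t$ for $s,t\ge1$. ∎

For $\mathsf{DSBS}(p)$, with $\rho=1-2p$, the theorems of Bonami and Borell say that both ribbons are cut out of their respective squares by $(1-s)(1-t)\ge\rho^2st$ [5, Example 2]. The sum $s+t$ is extremal at $s=t$, which gives
$$c_{\min}(1,1)=\frac1{1-p},\qquad c_{\max}(1,1)=\frac1p.\tag{4}$$

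**Lemma 2** (soft covering; [18, Lemma VII.9], as quoted in [1, Section 3]). *Suppose that $I(X,Y;K,W)<H(K)$. For each $k^n$, independently draw $w^n(k^n)$ from $P_{W|K}^{\otimes n}(\cdot|k^n)$. Then the expected total variation distance between $Q^{\otimes n}$ and*
$$\tilde Q_n=\sum_{k^n}P_K^{\otimes n}(k^n)\bigotimes_{i=1}^nQ_{k_i,w_i(k^n)}$$
*is exponentially small in $n$.*

We also use *lines* in the grid $\{1,\dots,d\}\times\mathbb F_r$, where $r\ge d$ is prime. These are the $r^2$ sets $\{(i,j_0+j_1i):1\le i\le d\}$ with $j_0,j_1\in\mathbb F_r$. Each line has one point in every column, and distinct lines share at most one point.

## 3 Simulable Distributions: Achievable Region and Converse

In Sections 3.1–3.3, $P$ is any dependent source, and constants depend only on $P$.

### 3.1 Sharing samples among outputs

**Definition 1.** A *$(\Delta,\ell)$-multiplexer* for $Q$ consists of channels $A_1,\dots,A_\Delta$ from $\mathcal U^\ell$ to $\mathcal X$ and $B_1,\dots,B_\Delta$ from $\mathcal V^\ell$ to $\mathcal Y$. On input $P^{\otimes\ell}$, the pair $(A_i,B_{i'})$ must produce $Q$ if $i=i'$, and $Q_X\otimes Q_Y$ if $i\ne i'$.

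A multiplexer lets $\ell$ samples serve $\Delta$ outputs, provided each party uses it only once. We therefore give every output several multiplexers and activate only a sparse set of outputs.

Let $J\ge2$, let $m$ be a multiple of $\Delta$, and set
$$\sigma=\frac1{2e^2J^2\Delta}.$$
For each cell of a $J\times J$ array, take a partition of $[m]$ into sets of size $\Delta$, called *pools*. Pools from different partitions are regarded as distinct, so each $j\in[m]$ has one pool per cell. Call $S\subseteq[m]$ *good* if each $j\in S$ can be assigned $J^2-1$ of its pools, with no pool assigned twice.

**Lemma 3.** *The partitions can be chosen so that a random set, containing each element independently with probability $\sigma$, is good with probability at least $1-2eJ^2\Delta/m$.*

The proof is in Section 7.1.

Define a law $Q^{[J]}$ as follows. Draw $(J-1)^2$ independent pairs from $Q$, and give each party its halves. Give Alice $J-1$ further independent symbols from $Q_X$, and Bob $J-1$ from $Q_Y$. Each party shuffles its list of $J(J-1)$ symbols uniformly. Each party is independently *active* with probability $\sigma$. It outputs its list if active, and an erasure otherwise.

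**Proposition 1.** *If $Q$ has a $(\Delta,\ell)$-multiplexer, then $Q^{[J]}$ is strongly simulable at every rate $R<\Delta/(J^2\ell)$.*

*Proof.* Let $m$ be the least multiple of $\Delta$ with $m\ge Rn$, and take the partitions of Lemma 3. Give each of the $J^2m/\Delta$ pools its own $\ell$ samples. This is possible for large $n$. Number the elements of each pool from $1$ to $\Delta$.

Alice draws her active set $S_A$ as in Lemma 3, conditioned on being good, and fixes an assignment. For $j\in S_A$, she discards the **row** of the array containing the unassigned cell. For each remaining cell, she applies $A_i$ to the samples of the corresponding pool, where $i$ is the number of $j$ in that pool. She shuffles the results. Bob independently does the same with a set $S_B$ and the channels $B_i$, but discards a **column**.

Condition on $S_A$ and $S_B$. Each party reads each pool at most once, and different pools are independent. A pool read by both parties for the same $j$ yields a pair with law $Q$. Every other pool yields independent symbols with the correct marginals.

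If $j\in S_A\cap S_B$, exactly $(J-1)^2$ cells are read by both parties for $j$, whichever row and column were discarded. Hence the conditional output law is exactly that of $(Q^{[J]})^{\otimes m}$ given these active sets. Conditioning the two sets on being good multiplies probabilities by at most $(1-2eJ^2\Delta/m)^{-2}=1+o(1)$. ∎

### 3.2 Proof of Theorem 3

We prove strong simulability. The first step makes Alice's output independent of every single sample.

**Lemma 4.** *Let $Q$ be a $d$-sample output of $P$. For some $B=O(d)$, the law $Q^{(1/B^2)}$ is a $(d+1)$-sample output in which $X$ is independent of each $U_i$.*

*Proof.* Remove letters of probability zero. Let
$$F(x,u^d)=\frac{\Pr(X=x\mid u^d)}{Q_X(x)}-1,\qquad F_1(x,u^d)=\sum_{i=1}^d\mathbb E[F(x,U^d)\mid U_i=u_i],$$
and define $G,G_1$ likewise for Bob. The $i$th term of $F_1$ equals $\Pr(U_i=u_i\mid x)/P_U(u_i)-1$. Thus $|F_1|,|G_1|=O(d)$, while $F,G\ge-1$. For fixed $x,y$, independence across samples gives
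$$\mathbb E[F_1G]=\mathbb E[F_1G_1].$$

Take an extra sample $(U_0,V_0)$. Put $\tau=\mathbf 1\{U_0=u^*\}-P_U(u^*)$ and $\tau'=\mathbf 1\{V_0=v^*\}-P_V(v^*)$, so that $\mathbb E[\tau\tau']=\kappa$. Define
$$\phi=F-F_1+\kappa^{-1}\tau F_1,\qquad\psi=G+\tau'G_1.$$
Both are bounded below by some $-B$ with $1\le B=O(d)$. Moreover, $\sum_xQ_X(x)\phi=\sum_yQ_Y(y)\psi=0$ for all inputs. Hence $Q_X(x)(1+\phi/B)$ and $Q_Y(y)(1+\psi/B)$ are channels.

We have $\mathbb E\psi=0$ and $\mathbb E[\phi\mid U_i]=0$ for $0\le i\le d$. Finally,
$$\mathbb E[\phi\psi]=\mathbb E[(F-F_1)G]+\mathbb E[F_1G_1]=\mathbb E[FG]=\frac{Q(x,y)}{Q_X(x)Q_Y(y)}-1.$$
These identities give both claims. ∎

Choose a prime $r$ with $4R(d+1)<r\le8R(d+1)$. Place one sample at each point of the grid with $d+1$ columns. For each line, let the parties apply the channels of Lemma 4 to the samples on that line.

If they use different lines, they share at most one sample. Given that sample their outputs are independent, and Alice's output still has law $Q_X$. We therefore have an $(r^2,(d+1)r)$-multiplexer for $Q^{(1/B^2)}$.

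Apply Proposition 1 with $J=2$. The rate $R$ is allowed, since $R<r/(4(d+1))$. An active party outputs the first entry of its list, and an inactive party outputs a private sample of its marginal. The two outputs form a matched pair with probability $\sigma^2/4$, and are independent otherwise. The resulting law is $Q^{(\theta)}$ with
$$\theta=\frac{\sigma^2}{4B^2}=\frac1{(16e^2r^2B)^2}\ge\frac{c_0}{d^6R^4}.$$
Further dilution gives every smaller $\theta$. ∎

### 3.3 From the ribbon to a short scheme

**Lemma 5.** *There is a constant $C$ with the following property. Let $\alpha,\beta\in(0,1]$ and $L=2+\log\frac1{\alpha\beta}$. For some $d\le CL^3$, there are $[0,1]$-valued functions $f(U^d)$ and $g(V^d)$ with*
$$\mathbb Ef\le\alpha,\qquad\mathbb Eg\le\beta,\qquad\operatorname{Cov}(f,g)\ge L^{-C}\,\Gamma_P(\alpha,\beta).$$

The proof is in Section 7.2.

**Proposition 2.** *There is a constant $C'$ with the following property. If $R\ge1$ and $Q\in\mathcal H_\theta(P)$ with $\theta\le R^{-4}N^{-8}L(Q)^{-C'}$, then $Q$ is strongly simulable from $P$ at rate $R$.*

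*Proof.* We may assume that $\theta>0$ and that all letters have positive probability. Write $L=L(Q)$, $E=Q-Q_X\otimes Q_Y$ and $\Gamma_{xy}=\Gamma_P(Q_X(x),Q_Y(y))$. Let $e_x$ denote the point mass at $x$, and put
$$M_{xy}=(e_x-Q_X)\otimes(e_y-Q_Y).$$
The rows and columns of $E$ sum to zero, so $E=\sum_{x,y}E(x,y)M_{xy}$. Also $\sum_{x,y}Q_X(x)Q_Y(y)M_{xy}=0$. Hence
$$E=\sum_{x,y}\omega_{xy}M_{xy},\qquad\omega_{xy}=E(x,y)+\theta Q_X(x)Q_Y(y).$$
By (2), $0\le\omega_{xy}\le2\theta\Gamma_{xy}$.

Let $\theta_1=2N^2L^C\theta$, with $C$ from Lemma 5. For each $(x,y)$, apply that lemma to $Q_X(x)$ and $Q_Y(y)$ on a separate block of samples. Scale the function $f_{xy}$ down so that
$$\operatorname{Cov}(f_{xy},g_{xy})=N^2\omega_{xy}/\theta_1.$$
This is possible because the right side is at most $L^{-C}\Gamma_{xy}$.

Alice draws her output from
$$\frac1N\sum_{x,y}\Big[Q_X+(f_{xy}-\mathbb Ef_{xy})(e_x-Q_X)\Big].$$
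Each bracket is a probability vector, since $-Q_X(x)\le f_{xy}-\mathbb Ef_{xy}\le1$. Bob proceeds symmetrically. The blocks are independent, so the joint law is
$$Q'=Q_X\otimes Q_Y+N^{-2}\sum_{x,y}\operatorname{Cov}(f_{xy},g_{xy})M_{xy}=Q_X\otimes Q_Y+E/\theta_1.$$

Thus $Q'$ is a $d$-sample output with $d\le CNL^3$, and $Q$ is its $\theta_1$-dilution. Since $L\ge2$, a large enough $C'$ ensures that $\theta_1\le c_0d^{-6}R^{-4}$. Section 3.2 now applies. ∎

### 3.4 Proof of Theorem 2(a)

Call $(k^n,w^n)$ *typical* if every pair $(k,w)$ occurs at least $\frac n2\Pr(K=k,W=w)$ times. Averaged over the codebook of Lemma 2, the probability $\pi_n$ that $(K^n,w^n(K^n))$ is atypical is exponentially small. Fix a codebook for which both $\pi_n$ and $d_{\mathsf{TV}}(\tilde Q_n,Q^{\otimes n})$ are exponentially small, and which uses only pairs of positive probability. If $W$ is constant, then $\tilde Q_n=Q^{\otimes n}$ and no codebook is needed.

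Both parties know $(k^n,w^n)$. If it is atypical, they output a fixed sequence pair in the support of $Q^{\otimes n}$. Otherwise they proceed as follows, using the fact that the samples are conditionally independent with laws $P_{k_i}$.

At positions with $w_i\notin\mathcal W_0$, they apply the scalar channels that produce $Q_{k_i,w_i}$.

If $\lambda=0$, the remaining conditional laws are products and are generated privately. Suppose that $\lambda>0$. The remaining positions contain at least $\lambda n/2$ samples of each $P_k$, and hence at least that many samples of $\bar P$. Let $R=4/\lambda$. If a pair $(k,w)$ with $w\in\mathcal W_0$ occurs $n_{k,w}$ times, allot it $\lceil n_{k,w}/R\rceil$ samples of $\bar P$. The total is at most $\lambda n/4+O(1)$. For a suitable $C$, Proposition 2 applied to $\bar P$ supplies the $n_{k,w}$ required copies of $Q_{k,w}$.

Let $Q_n'$ be the output law given typicality. There are finitely many pairs $(k,w)$, and each occurs linearly often. Therefore $Q_n'\le(1+\epsilon_n)\tilde Q_n$ for some $\epsilon_n\to0$.

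Let $Q_{\min}$ be the least positive mass of $Q$, so that $\tilde Q_n\le Q_{\min}^{-n}Q^{\otimes n}$. Since $z\log z\le(z-1)(1+\log M)$ for $1\le z\le M$,
$$\begin{aligned}D(Q_n'\|Q^{\otimes n})&\le\log(1+\epsilon_n)+(1+\epsilon_n)\sum\tilde Q_n\log^+\frac{\tilde Q_n}{Q^{\otimes n}}\\&\le\log(1+\epsilon_n)+(1+\epsilon_n)\Big(1+n\log\frac1{Q_{\min}}\Big)d_{\mathsf{TV}}(\tilde Q_n,Q^{\otimes n})\to0.\end{aligned}$$
By convexity, the atypical case adds at most $\pi_nn\log(1/Q_{\min})\to0$. ∎

### 3.5 Proof of Theorem 2(b)

Consider a scheme with divergence $\epsilon_n\to0$. Let $T$ be uniform on $[n]$ and independent of everything else, and put $W=(K^n,T)$. We have
$$\epsilon_n=\big[nH(X_T,Y_T)-H(X^n,Y^n)\big]+nD(P_{X_TY_T}\|Q),$$
and both terms are nonnegative. Hence $P_{X_TY_T}\to Q$, and
$$nH(K)\ge I(X^n,Y^n;K^n)\ge H(X^n,Y^n)-nH(X_T,Y_T\mid W)\ge nI(X_T,Y_T;W)-\epsilon_n.$$

Given $W$, the pair $(X_T,Y_T)$ is obtained by local channels from $\bigotimes_iP_{k_i}$, which is a marginal of $\bar P^{\otimes n}$. By Lemma 1, its conditional law satisfies (3).

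The laws satisfying (3) form a compact set. Carathéodory's theorem, applied to the points $(Q_w,H(Q_w))$, reduces $W$ to $N+1$ values while preserving the mixture and the conditional entropy. Passing to a convergent subsequence completes the proof. ∎

## 4 Rare Events: Proof of Theorem 4

If $Q_T$ is simulable at a positive rate, the law of the first output pair tends to $Q_T$. Lemma 1 then gives $\gamma\le\alpha^s\beta^t$ on $\mathcal R^+$ and $\gamma\ge\alpha^s\beta^t$ on $\mathcal R^-$. This proves the converse. For achievability, assume $c_{\min}<c<c_{\max}$ and distinguish the two signs of $\gamma-\alpha\beta$.

### 4.1 Positive dependence

For a binary target with $\alpha,\beta\le1/4$,
$$\alpha\beta\le\gamma\le\tfrac\theta2\,\Gamma_P(\alpha,\beta)\quad\Longrightarrow\quad Q\in\mathcal H_\theta(P).\tag{5}$$
Indeed, the entries of $Q-Q_X\otimes Q_Y$ are $\pm(\gamma-\alpha\beta)$. Their magnitude is at most $\frac\theta2\Gamma_P(\alpha,\beta)\le\frac\theta2\min\{\alpha,\beta\}$, which gives all the inequalities in (2).

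Now $\Gamma_P(\alpha,\beta)=e^{-c_{\min}T+o(T)}$ and $c>c_{\min}$. So, when $\gamma\ge\alpha\beta$, (5) applies with $\theta$ exponentially small in $T$. Since $L(Q_T)=O(T)$, Proposition 2 applies for large $T$.

### 4.2 Negative dependence

Suppose that $\gamma<\alpha\beta$ for arbitrarily large $T$, and consider those $T$. Then $\omega=c-a-b\ge0$.

Call $\gamma/(\alpha\beta)$ the *ratio* of a binary law. It suffices to strongly simulate a law whose marginals are at least $\alpha,\beta$ and whose ratio is at most that of $Q_T$. Privately turning ones into zeros then corrects the marginals without changing the ratio. Dilution afterwards corrects the ratio.

The multiplexer of Section 3.2 is diluted, so it cannot give a small ratio. We build another one from the following lemma, proved in Section 7.3.

**Lemma 6.** *Let $0\le\omega<c_{\max}(a,b)-a-b$. There are $a'<a$, $b'<b$, $\omega'>\omega$ and $\chi>0$ with the following property. For all large $T$ there are events $\mathcal A\subseteq\mathcal U^d$ and $\mathcal B\subseteq\mathcal V^d$, with $d=O(T)$, such that*
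$$\Pr(\mathcal A)\ge e^{-a'T},\qquad\Pr(\mathcal B)\ge e^{-b'T},\qquad\Lambda:=\frac{\Pr(\mathcal A\times\mathcal B)}{\Pr(\mathcal A)\Pr(\mathcal B)}\le e^{-\omega'T},$$
*and, for every $i\in[d]$,*
$$\chi_i:=\frac{\mathbb E[\Pr(\mathcal A\mid U_i)\Pr(\mathcal B\mid V_i)]}{\Pr(\mathcal A)\Pr(\mathcal B)}\in[\chi,1].$$

The number $\chi_i$ is the ratio of the two events when the parties share only their $i$th sample. Because $\chi_i\le1$, we can cancel it with positive dependence at little cost.

Choose $J\ge2$ with $\omega'(1-1/J)>\omega$. Apply Lemma 6 with $T'=T/(J(J-1))$ in place of $T$.

**Side tests.** On a block of $h$ samples, the events "all letters equal $u^*$" and "all letters equal $v^*$" have ratio $\mu_0^h$, where $\mu_0>1$ is a constant. Choose $h=O(\log T)$ with $\mu_0^h\ge1+d^2/\chi$. Alice may replace her indicator, with a suitable probability, by a private coin of the same bias. For each $i$ this gives a pair of tests with ratio exactly
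$$\mu_i=1+d^2(1/\chi_i-1).$$
Their success probabilities are $P_U(u^*)^h$ and $P_V(v^*)^h$, which do not depend on $i$ and are $T^{-O(1)}$.

**The multiplexer.** Take a prime $r$ with $J^2Rd(h+1)<r\le2J^2Rd(h+1)$. At each point of the grid with $d$ columns, place one main sample and one side block of $h$ samples.

Given a line, Alice privately picks a uniform $i\in[d]$. She outputs $1$ if the main samples on the line lie in $\mathcal A$ and the $i$th test succeeds on the side block of the line's $i$th point. Bob does the same with $\mathcal B$ and his own index. The ratio of their outputs is as follows.

- For disjoint lines, it is $1$.
- For lines meeting only in column $i$, it is $\chi_i\big(1+(\mu_i-1)/d^2\big)=1$.
- For equal lines, it is $\Lambda\big(1+\sum_i(1/\chi_i-1)\big)\le\Lambda(1+d/\chi)$.

Binary variables with ratio $1$ are independent. So this is an $(r^2,d(h+1)r)$-multiplexer for a binary law with marginals at least $e^{-a'T'-o(T)}$ and $e^{-b'T'-o(T)}$, and ratio at most $e^{-\omega'T'+o(T)}$.

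**Conclusion.** Proposition 1 applies at rate $R$, with $\sigma=T^{-O(1)}$. Let each party output $1$ if it is active and all $J(J-1)$ entries of its list are $1$. The marginals are then at least $e^{-a'T-o(T)}$ and $e^{-b'T-o(T)}$. There are exactly $(J-1)^2$ matched pairs, so the ratio is at most
$$e^{-(J-1)^2\omega'T'+o(T)}=e^{-\omega'(1-1/J)T+o(T)}.$$
All three requirements hold for large $T$. ∎

## 5 The Binary Symmetric Case

### 5.1 Proof of Theorem 5

Put $\eta=1/(1-p)\in(1,2)$, and let $h_b$ be the binary entropy. Here $\bar P$ is a power of $\mathsf{DSBS}(p)$. By Lemma 1 and (4), its forward ribbon contains $(\eta/2,\eta/2)$, and $\Gamma_{\bar P}(\alpha,\alpha)=\alpha^\eta$.

**Lower bound.** Take $W$ from Theorem 2(b). For each $w$, let $\xi=Q_w(X\ne Y)$ and $\mu=\min\{Q_w(0,0),Q_w(1,1)\}$. Then $\mu+\xi/2\le1/2$. By (3) and the AM–GM inequality,
$$\mu\le(\mu+\xi/2)^\eta\le2^{1-\eta}(\mu+\xi/2).$$
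The outer inequality gives $\mu=O(\xi)$, and the first then gives $\mu=O(\xi^\eta)$. Thus, for any fixed $\eta'\in(1,\eta)$, there is a constant $A$ such that
$$H(Q_w)\le h_b(\xi)+\xi\log2+\mu\log(e/\mu)\le h_b(\xi)+\xi\log2+A\xi^{\eta'}.$$

Since $\mathbb E\xi=q$, we have $\mathbb Eh_b(\xi)=h_b(q)-\mathbb ED_b(\xi\|q)$, where $D_b$ is the binary divergence. If $\xi\ge e^{A+1}q$, then
$$D_b(\xi\|q)\ge\xi\log(\xi/q)-\xi\ge A\xi^{\eta'}.$$
Otherwise $A\xi^{\eta'}=O(q^{\eta'})$. Hence $H(X,Y|W)\le h_b(q)+q\log2+O(q^{\eta'})$, and
$$H(K)\ge I(X,Y;W)\ge(1-q)\log2-O(q^{\eta'}).$$

Under the condition of Theorem 1, use $(K,W)$ in place of $W$. One-sample outputs also satisfy $\mu\le2(\mu+\xi/2)^2$, so $\mu=O(\xi^2)$. The same calculation then works for every $\eta'<2$, which proves the last assertion of the theorem.

**Upper bound.** Fix $\eta''\in(\eta,2)$ and put $\mu=q^{\eta''}$. Let $W$ be a uniform bit. Let $Q_0$ assign masses $(1-q-\mu,\,q/2,\,q/2,\,\mu)$ to $(00,01,10,11)$, and let $Q_1$ be its image under flipping both bits. The mixture is $\mathsf{DSBS}(q)$. For small $q$,
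$$I(X,Y;W)=(1-q)\Big[\log2-h_b\Big(\frac\mu{1-q}\Big)\Big]\le(1-q)\log2-\mu.$$
By (5), both conditional laws lie in $\mathcal H_\theta(\bar P)$ with $\theta=O(q^{\eta''-\eta})$, whereas $L(Q_w)=O(\log(1/q))$.

Take $K$ binary and independent of $(W,X,Y)$, with entropy slightly above $I(X,Y;W)$. Then $\bar P$ does not depend on $q$, and $\lambda\ge1/4$ for small $q$ when $\mathcal W_0=\{0,1\}$. Theorem 2(a) gives $h^*(q)\le(1-q)\log2-q^{\eta''}$. Letting $\eta'$ and $\eta''$ tend to $\eta$ finishes the proof. ∎

### 5.2 Proof of Theorem 6

**Case $\epsilon\ge c_1/n$.** With probability $\zeta$, Alice flips one uniformly chosen coordinate. Otherwise she outputs $U^n$.

The likelihood ratio of $(X^n,V^n)$ relative to $\mathsf{DSBS}(p)^{\otimes n}$ is $1-\zeta+\frac\zeta n\sum_iZ_i$. Here $Z_i=(1-p)/p$ if $X_i\ne V_i$, and $Z_i=p/(1-p)$ otherwise. Under the reference law the $Z_i$ are i.i.d., with mean $1$ and variance $v=(1-2p)^2/(p(1-p))$. The divergence is at most the $\chi^2$-divergence, which is $\zeta^2v/n$.

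Take $\zeta=\min\{1,\sqrt{c_1/v}\}$. Bob adds memoryless noise to reach the parameter $p+\delta$, which cannot increase the divergence.

Fix $u^n$ and split the coordinates into two nearly equal halves. The indicators that a flip occurs in the first half and in the second half have covariance at most $-\zeta^2/5$. Under any product law they are independent. A covariance of two indicators changes by at most three times the total variation distance, so $D_1\ge\zeta^2/15$.

**Case $\delta\ge c_1/n$.** Put $t=\min\{c_1,1/2\}/n$. Group the coordinates in pairs, and identify $00,10,11,01$ with $0,1,2,3\in\mathbb Z_4$. Each party adds an independent $\mathrm{Poisson}(t)$ variable, modulo $4$, to each of its pairs.

Within a pair, Alice's input is uniform and independent of the difference of the inputs. That difference has Fourier coefficients $\rho$ at frequencies $\pm1$ and $\rho^2$ at frequency $2$, where $\rho=1-2p$. The difference of the two Poisson variables multiplies these by $e^{-2t}$ and $e^{-4t}$. The output is therefore exactly two independent copies of a DSBS with correlation $\rho e^{-2t}\ge\rho-2\delta$.

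Alice copies any unpaired coordinate, and Bob adds memoryless noise to reach $p+\delta$ everywhere. The divergence is zero.

Let $\nu$ be the law of $(U^n,X^n)$, and let $\tilde\nu$ be its law under the permuted scalar channels. Then $\mathbb ED_1=d_{\mathsf{TV}}(\nu,\tilde\nu)$. We have $\nu(X^n=U^n)\ge e^{-nt/2}>3/4$. So either $\mathbb ED_1\ge1/12$, or $\tilde\nu(X^n=U^n)\ge2/3$.

In the second case $\pi$ is the identity, since otherwise some $X_i$ would be independent of $U_i$ under $\tilde\nu$. Let $E_\pm$ be the event that exactly one coordinate is flipped and that this moves its pair by $\pm1$ in $\mathbb Z_4$. Given the flipped coordinate and its input, the two values of the other bit in the pair give opposite directions. Under $\tilde\nu$, each of these values has conditional probability at most $(1/2)/(2/3)=3/4$. Hence $\tilde\nu(E_+)\le3\tilde\nu(E_-)$.

On the other hand,
$$\nu(E_+)\ge\lfloor n/2\rfloor te^{-nt/2}\ge nt/4,\qquad\nu(E_-)\le nt^3.$$
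It follows that $4\,\mathbb ED_1\ge nt/4-3nt^3$, which is bounded away from zero for large $n$. ∎

## 6 Summary and Discussion

Sharing samples among a sparse set of active outputs removes the restriction to scalar processing in Theorem 1. The resulting region matches a hypercontractive converse up to a polylogarithmic factor for fixed sources and alphabets. For binary rare events and sources without a common part, it matches in the exponent.

We do not determine the simulable region exactly. When no letter is rare, the factor $\theta$ in Theorem 2 is a small constant, and the inner and outer bounds are far apart. We do not know whether the dependence on $L(Q)$ can be removed, or what the best powers of $d$ and $R$ in Theorem 3 are. The endpoints in Theorem 4 remain open, as does the case in which $R$ grows exponentially with $T$.

## 7 Appendix

### 7.1 Proof of Lemma 3

Write $D=J^2$. By Hall's theorem, $S$ is good if and only if every $S'\subseteq S$ meets at least $(D-1)|S'|$ pools. Choose the partitions independently and uniformly.

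Fix $S'$ of size $h$ and reveal the $Dh$ pools of its elements one at a time. Hall's condition fails for $S'$ only if at least $h+1$ of them repeat an earlier pool. Suppose that $i<h$ elements have been placed in the current partition. The conditional probability that the next one repeats a pool is at most
$$\min\Big\{1,\frac{i(\Delta-1)}{m-i}\Big\}\le\frac{i\Delta}m\le\frac{h\Delta}m.$$
Thus $S'$ violates the condition with probability at most
$$\binom{Dh}{h+1}\Big(\frac{h\Delta}m\Big)^{h+1}\le\Big(\frac{eDh\Delta}m\Big)^{h+1}.$$
The expected number of subsets of $S$ of size $h$ is at most $(e\sigma m/h)^h$. So the probability that $S$ is not good is at most
$$\frac{eD\Delta}m\sum_{h\ge1}h\,(e^2\sigma D\Delta)^h=\frac{eD\Delta}m\sum_{h\ge1}h\,2^{-h}=\frac{2eD\Delta}m.$$
Some fixed choice of partitions does at least as well as the average. ∎

### 7.2 Proof of Lemma 5

**Duality.** For a law $\nu\ll P$, put
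$$z(\nu)=\big(D(\nu_U\|P_U),\ D(\nu_V\|P_V),\ D(\nu\|P)\big).$$
Let $\mathcal C$ be the convex cone generated by these vectors together with $(1,0,1)$ and $(0,1,1)$. On $\mathbb R^2$ define
$$\Phi(a,b)=\inf\{z_3:\ z\in\mathcal C,\ z_1\ge a,\ z_2\ge b\}.$$
This function is nonnegative, convex, positively homogeneous, nondecreasing and at most $a^++b^+$.

Now fix $a=\log(1/\alpha)$ and $b=\log(1/\beta)$, and take a subgradient $(s,t)$ of $\Phi$ at $(a,b)$. Then $s,t\ge0$ and $\Phi(a,b)=sa+tb$, and $sz_1+tz_2\le z_3$ throughout $\mathcal C$. In particular $s,t\le1$.

For $F,G>0$ and $\nu\propto F^sG^tP$, the Gibbs variational principle gives
$$\log\mathbb E[F^sG^t]=s\,\mathbb E_\nu\log F+t\,\mathbb E_\nu\log G-D(\nu\|P)\le s\log\mathbb EF+t\log\mathbb EG.$$
Hence $(s,t)\in\mathcal R^+$ and $e^{-\Phi(a,b)}\ge\Gamma_P(\alpha,\beta)$.

By Carathéodory's theorem, there are at most three nonnegative multiples of generators whose sum satisfies $z_1\ge a$, $z_2\ge b$ and $z_3\le\Phi(a,b)+1\le L$.

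**Realizing one summand.** We claim that each summand $z$ admits $[0,1]$-valued functions of $O(L^3)$ samples with
$$\mathbb Ef\le L^{O(1)}e^{-z_1},\qquad\mathbb Eg\le L^{O(1)}e^{-z_2},\qquad\mathbb E[fg]\ge L^{-O(1)}e^{-z_3}.\tag{6}$$
Constant functions handle the multiples of $(1,0,1)$ and $(0,1,1)$. So let $z=Mz(\nu)$ with $M>0$. Put $M_0=C_0L^3$ for a large constant $C_0$.

Suppose first that $M>M_0$. Write $\nu=P+h/\sqrt M$. Pinsker's inequality gives $\|h\|_1\le\sqrt{2L}$. For every $M'\ge M_0$, the vector $P+h/\sqrt{M'}$ is a law, and Taylor's theorem gives
$$M'D\big(P+h/\sqrt{M'}\,\big\|\,P\big)=\frac12\sum\frac{h^2}P+O\big(L^{3/2}/\sqrt{M'}\big).$$
The analogous expansions hold for the marginals. Replacing $(M,\nu)$ by $(M_0,P+h/\sqrt{M_0})$ thus changes $z$ by $O(1)$. We may therefore assume that $M\le M_0$.

Let $d=\lceil M\rceil$. Round $\nu$ to a type $\hat\nu\ll P$ of length $d$, changing each entry by at most $1/d$. Continuity of entropy gives $d\,z(\hat\nu)=Mz(\nu)+O(\log L)$. Let $f$ and $g$ be the indicators of the type classes of $\hat\nu_U$ and $\hat\nu_V$. The product $fg$ equals $1$ on the type class of $\hat\nu$, so the standard bounds on type-class probabilities give (6).

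**Conclusion.** Multiply the functions for the summands, using disjoint samples, and scale both products by $L^{-O(1)}$. This gives $\mathbb Ef\le\alpha$, $\mathbb Eg\le\beta$ and
$$\mathbb E[fg]\ge\Gamma':=L^{-O(1)}\Gamma_P(\alpha,\beta).$$
If $\Gamma'\ge2\alpha\beta$, the covariance is at least $\Gamma'/2$. Otherwise take instead $f=\alpha\mathbf 1\{U_1=u^*\}$ and $g=\beta\mathbf 1\{V_1=v^*\}$, whose covariance is $\kappa\alpha\beta\ge\kappa\Gamma'/2$. Since $L\ge2$, constants can be absorbed into the power of $L$. ∎

### 7.3 Proof of Lemma 6

Consider $s,t\ge1$ and positive functions $F,G$ of mean one, such that $FP_U$ and $GP_V$ have rational entries and $\mathbb E[FG]\le1$. Associate with them the *basic triple*
$$x=D(FP_U\|P_U),\qquad y=D(GP_V\|P_V),\qquad z=(s-1)x+(t-1)y-\log\mathbb E[F^sG^t].$$

For admissible lengths $d$, let $\mathcal A,\mathcal B$ be the type classes of $FP_U$ and $GP_V$. Their probabilities are $e^{-dx+O(\log d)}$ and $e^{-dy+O(\log d)}$. We have $\prod_iF(u_i)=e^{dx}$ on $\mathcal A$, and $\prod_iG(v_i)=e^{dy}$ on $\mathcal B$. Markov's inequality therefore gives
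$$\Pr(\mathcal A\times\mathcal B)\le e^{-d(sx+ty)}\,\mathbb E[F^sG^t]^d,$$
so the ratio is at most $e^{-dz+O(\log d)}$. Also $\Pr(\mathcal A\mid U_i)=\Pr(\mathcal A)F(U_i)$, and similarly for $\mathcal B$. Thus $\chi_i=\mathbb E[FG]\in(0,1]$.

Let $\Omega(a,b)$ be the supremum of $z$ over finite nonnegative combinations $(x,y,z)$ of basic triples with $x\le a$ and $y\le b$. We claim that
$$\Omega(a,b)\ge c_{\max}(a,b)-a-b.\tag{7}$$

We may assume that $\Omega(a,b)<\infty$. Then $\Omega$ is finite, concave, homogeneous and nondecreasing on the nonnegative quadrant. At the interior point $(a,b)$ it has a supergradient $(s-1,t-1)$ with $s,t\ge1$. It follows that $\Omega(a,b)=(s-1)a+(t-1)b$, and that every basic triple satisfies
$$z\le(s-1)x+(t-1)y.\tag{8}$$

Suppose that $(s,t)\notin\mathcal R^-$. Then there are positive $F,G$ of mean one with $\mathbb E[F^sG^t]<1$. After a small perturbation they satisfy the rationality requirement. With $\mu=1/(s+t-1)$, Hölder's inequality gives
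$$\mathbb E[FG]=\mathbb E\big[(F^sG^t)^\mu F^{(t-1)\mu}G^{(s-1)\mu}\big]\le\big(\mathbb E[F^sG^t]\big)^\mu<1.$$
So $F,G,s,t$ define a basic triple, and it violates (8). Hence $(s,t)\in\mathcal R^-$, which proves (7).

By (7) and a slight rescaling, some finite combination has $x<a$, $y<b$ and $z>\omega$. For each triple in it, take the type classes above, with length $T$ times its coefficient plus $O(1)$. The products of these type classes have all the required properties. ∎
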